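# Noisy Oscillators with Weak Dynamical Coupling on Expanders

Claude

*Autonomous unpublished manuscript*

# – Escape from Unstable Collective States with a Bounded Number of Synapses –

**Abstract.** We study $N$ limit-cycle oscillators with independent phase noise, weakly coupled on a regular directed expander through synapses that are smooth, contracting, random dynamical systems. We prove that the unreduced network cannot linger near any linearly unstable steady state of the mean-field phase equation. If the growth rate is $\Lambda$, then from every initial state near the limit cycles the network leaves a fixed neighborhood of that steady state by slow time $(1/(2\Lambda)+\zeta)\log N$, with probability tending to one. The required weakness of coupling and quality of expansion depend on $\zeta>0$, the state, the noise and the model, but not on $N$. A bounded number of synapses per cell therefore suffices, without reciprocity, an energy function or an initial bias. For Stuart-Landau oscillators with identical or Lorentzian frequencies we deduce a global criterion. Away from the critical value, the real part of the mean describing function decides whether the network synchronizes from all such initial states or from none, on times up to $e^{cN}$.

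---

Collective rhythms in neural networks are usually explained by two reductions. Each cell and its synapses are replaced by a phase and a coupling function, and the wiring is replaced by all-to-all coupling. One then computes the spectrum of the asynchronous state and predicts a rhythm when this state is unstable. Aonishi and Okada [1] carried out this program for dynamically coupled oscillators (DCOs). They showed that a nonlinear synapse between Stuart-Landau oscillators enters the phase equation only through its describing function, and they obtained from the Sakaguchi-Kuramoto theory [2] a critical frequency for synchronization by inhibition. They justified the second reduction by assuming $O(N)$ connections per cell, and observed numerically that random synaptic time constants average out as $N$ grows. Simulations by Wang and Buzsáki [3] and an approximate theory by Golomb and Hansel [4] suggest more: a number of synapses independent of $N$ should be enough to create the rhythm.

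The rigorous results known to us do not cover this onset. Coppini [5] proved that the reversible noisy Kuramoto model stays near its stable states for very long times, on graphs of diverging degree and for initial data outside the stable set of the unstable state. Abdalla et al. [6] proved almost-global synchronization on expanders of bounded degree, for identical noiseless Kuramoto oscillators with symmetric coupling, using the energy landscape. Gheissari, Sly and Sohn [7] proved ordering in logarithmic time for Ising and Potts dynamics on random regular graphs, given a macroscopic initial bias. For metastability of all-to-all diffusions on the circle, see [8].

The difficulty at bounded degree is one of scale. The error in the mean-field equation is small but does not vanish with $N$, whereas the fluctuation that seeds the instability has size $N^{-1/2}$. Moreover, a positive fraction of cells can receive atypical inputs, and these cells may amplify perturbations faster than the collective mode does.

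In this paper, we prove that the instability prevails nevertheless, in the unreduced network and for general oscillators, provided that there is some phase noise. We use the elementary fact that the derivative of a circle diffeomorphism has mean one. It implies that a noisy oscillator amplifies perturbations at an arbitrarily small exponential rate in $L^p$ when $p$ is close to 1, whatever bounded input it receives. For every $p>1$, expansion still suppresses the synaptic disorder in $\ell^p$. For $p<2$, a perturbation of size $N^{-1/2}$ must be carried by many cells, so these average estimates hold with high probability. Comparing nearby copies of a process to prove escape from a saddle is an idea from optimization [9], and the use of the cut norm follows [5].

The first half of the paper treats general oscillators and proves the escape theorem. The second half applies it to Stuart-Landau oscillators and to an inhibitory interneuron network.

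First, we specify the network. Let $\epsilon$ be the coupling strength and $t$ the slow time, that is, $\epsilon$ times the physical time. Oscillator $j$ has a phase $\theta_j\in\mathbb T=\mathbb R/2\pi\mathbb Z$ and transverse coordinates $y_j$. The synapse from $k$ to $j$ has a state $x_{jk}$ and an output $s_{jk}$. They obey

$$d\theta_j=\Big(\frac\Omega\epsilon+\omega_j+Z(\theta_j,y_j)\cdot S_j\Big)dt+\sqrt{2D}\,dB_j,\qquad \epsilon\dot y_j=Q(\theta_j,y_j)+\epsilon U(\theta_j,y_j)S_j, \tag{1}$$

$$\epsilon\dot x_{jk}=F_{jk}(x_{jk},\theta_k,y_k),\qquad s_{jk}=V_{jk}(x_{jk},\theta_k,y_k),\qquad S_j=\sum_kA_{jk}s_{jk}. \tag{2}$$

The $B_j$ are independent Brownian motions, and $\Omega,D>0$. We make three assumptions.

**(A1)** Each $y_j$ lies in a fixed closed ball about 0. Each $x_{jk}$ lies in a fixed compact convex set that is forward invariant for every input. The functions $Z,Q,U,F_{jk},V_{jk}$ are uniformly bounded in $C^4$, and $Q(\theta,0)=0$. The symmetric parts of $\partial_yQ$ and $\partial_xF_{jk}$ are uniformly negative definite.

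**(A2)** The matrix $A$ is $1/d$ times the adjacency matrix of a directed graph without multiple edges whose in- and out-degrees all equal $d$. Also $\|A-\Pi\|_{2\to2}\le\eta$, where $\Pi_{jk}=1/N$ and $\eta>0$.

**(A3)** The synapses $(F_{jk},V_{jk})$ on different edges are independent with a fixed common law. The $\omega_j$ are independent with a fixed law $g$ or, more generally, with a common law within distance $\eta$ of $g$.

Distances between measures are bounded-Lipschitz distances. Near any smooth, exponentially stable limit cycle, isochron and adapted transverse coordinates give the drift in (1). For small $\epsilon$ the ball in (A1) is invariant. "Every initial state" means every state allowed by (A1), including states chosen with knowledge of the graph and the synapses. For fixed $d\ge3$, a random $d$-regular graph, with each edge used in both directions, satisfies (A2) with $\eta=3/\sqrt d$ with probability tending to one [10].

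We now describe the mean-field theory. By contraction, the equation $\Omega\,dx/d\theta=F_{jk}(x,\theta,0)$ has a unique periodic solution $x^*_{jk}(\theta)$. Let $s^*_{jk}(\theta)$ be its output, and put

$$\Gamma_{jk}(\alpha)=\frac1{2\pi}\int_0^{2\pi}Z(\theta,0)\cdot s^*_{jk}(\theta+\alpha)\,d\theta,\qquad \Gamma=\mathbb E\,\Gamma_{jk}.$$

The mean-field equation says that $\mu_t$ is the law of $(\psi(t),\omega)$, where

$$d\psi=(\omega+v(t,\psi))\,dt+\sqrt{2D}\,dB,\qquad v(t,\alpha)=\int\Gamma(\phi-\alpha)\,\mu_t(d\phi,d\omega). \tag{3}$$

It defines a continuous semiflow $\Phi_t$ on the compact space $\mathcal M$ of probability measures on $\mathbb T\times\mathbb R$ with second marginal $g$. We compare it with the empirical measure $\mu^N_t$ of the pairs $(\phi_j,\omega_j)$, where $\phi_j=\theta_j-\Omega t/\epsilon$.

Let $R_b$ denote rotation by $b$. A *steady state* is a measure $\mu_*\in\mathcal M$ with $\Phi_t\mu_*=R_{\tilde\Omega t}\mu_*$ for some $\tilde\Omega$. It may be asynchronous, partially locked or clustered. Put

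$$\mathcal O=\{R_b\mu_*:b\in\mathbb T\},\qquad v_*(\alpha)=\int\Gamma(\phi-\alpha)\,d\mu_*-\tilde\Omega .$$

Let $\mathcal P^\omega_s$ be the Markov semigroup with generator $\mathcal L=(\omega+v_*)\partial_\phi+D\partial_\phi^2$. For $w\in C(\mathbb T)$, define

$$q(s,\alpha;\phi,\omega)=\partial_\phi\mathcal P^\omega_s[\Gamma(\cdot-\alpha)](\phi),\qquad K(s)w(\alpha)=\int q(s,\alpha;\phi,\omega)\,w(\phi)\,d\mu_* .$$

Thus $K$ is the open-loop impulse response of the population. The state is *linearly unstable* if

$$\hat K(\lambda)w=w,\qquad \hat K(\lambda)=\int_0^\infty e^{-\lambda s}K(s)\,ds, \tag{4}$$

has a nonzero complex solution $w$ for some $\lambda$ with $\operatorname{Re}\lambda>0$. We write $\Lambda$ for the largest such real part; the proof below shows that it is attained.

**Theorem 1.** *Assume (A1)–(A3). Let $\mu_*$ be a linearly unstable steady state, and let $\zeta>0$. There are $\delta,\epsilon_0,\eta_0>0$, independent of $N$ and of the graph, with the following property. If $\epsilon\le\epsilon_0$ and $\eta\le\eta_0$, then on a set of synapses and frequencies whose probability tends to one,*

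$$\sup_{\text{initial states}}\ \mathbb P\Big(\operatorname{dist}(\mu^N_t,\mathcal O)\le\delta\ \text{ for all }\ 0\le t\le\big(\tfrac1{2\Lambda}+\zeta\big)\log N\Big)\longrightarrow0\qquad(N\to\infty).$$

We use the normalized norms $\|u\|_p=(N^{-1}\sum_j|u_j|^p)^{1/p}$ and the cut norm $\|M\|_\square=\|M\|_{\infty\to1}$. Time will be divided into windows of fixed length $T$. Constants $C,c>0$ do not depend on $N,d,\epsilon,\eta,\delta$ or $T$, while $C_T$ may depend on $T$. As an exception, the rate in $e^{\pm cN}$ may depend on everything except $N$ and the graph. After one unit of time $|y_j|\le C\epsilon$ forever, and we discard this first unit.

The randomness of the synapses enters through one estimate. For small $\eta$, with probability tending to one,

$$\Big\|\Big(A_{jk}\Gamma_{jk}^{(r)}(\beta_k-\alpha_j)-\tfrac1N\Gamma^{(r)}(\beta_k-\alpha_j)\Big)_{jk}\Big\|_\square\le C\eta^{1/3}\qquad\text{for all }\alpha,\beta\in\mathbb T^N,\ r=0,1. \tag{5}$$

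Indeed, with $\Gamma$ in place of $\Gamma_{jk}$, Fourier expansion and (A2) give the bound $C\eta$. The remainder, tested against two sign vectors, is an average of $Nd$ independent bounded centered variables. Since $1/d\le\eta+1/N$, Hoeffding's inequality shows that it exceeds $\eta^{1/3}$ with probability at most $2\exp(-cN\eta^{-1/3})$. A union bound over the $4^N$ pairs of sign vectors and a phase net of size $(C/\eta)^{2N}$ proves (5).

Fix a realization for which (5) holds and the empirical law of the $\omega_j$ is within $2\eta$ of $g$. From now on, probabilities refer to the Brownian motions.

We write $o(1)$ for a quantity with the following property. For each $\kappa>0$, it is at most $\kappa$ outside an event of probability $O(\exp(-N^{1/5}))$, provided that $\epsilon,\eta,\delta$ are small and $N$ is large. The thresholds may depend on $\kappa,T,p$, but not on the state at the start of the window. "Most sites" means all but a fraction $o(1)$.

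**Lemma 1.** *Let $1<p<2$. If $|M_{jk}|\le C_T(A_{jk}+1/N)$ and $\|M\|_\square=o(1)$, then $\|M\|_{p\to p}=o(1)$.*

*Proof.* Take $\|a\|_2=\|b\|_2=1$, and split each vector into its entries of modulus at most $h$ and the rest. The large parts have $\ell^1$ norm at most $1/h$. The two bounded parts contribute at most $h^2\|M\|_\square$ to $\langle a,Mb\rangle$. By (A2), each other term is at most $C_T(\eta+2/h)$. Hence $\|M\|_{2\to2}=o(1)$. Now interpolate with $\|M\|_{1\to1}\le2C_T$. ∎

**Lemma 2.** *Let $X(t;x)$ be the flow of $dX=(\omega+b(t,X))\,dt+\sqrt{2D}\,dB$ on the circle. Suppose that $b$ is independent of $B$ and $|b|,|\partial_Xb|\le L$. For $1\le p\le2$,*

$$\mathbb E\,(\partial_xX(t;x))^p\le Ce^{(p-1)Lt},$$

*where $C$ depends only on $L$ and $D$.*

*Proof.* Condition on $b$. The case $t\le1$ is trivial. For $t>1$, write $X(t;x)=\Psi(X(1;x))$. The circle diffeomorphism $\Psi$ is independent of $X(1;x)$, and it satisfies $0<\Psi'\le e^{Lt}$ and $\int\Psi'=2\pi$. In the frame moving with speed $\omega$ the drift is bounded by $L$. Aronson's Gaussian bounds [11] therefore place the density of $X(1;x)$ between $1/C$ and $C$. So the expectation is at most $Ce^{pL}\,\mathbb E\int(\Psi')^p\le Ce^{(p-1)Lt}$. ∎

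The lower density bound also gives exponential loss of memory, uniformly in $\omega$, by Doeblin's argument. Combine this with the smoothing estimate $\|\partial^r\mathcal P^\omega_1h\|_\infty\le C\operatorname{osc}h$ for $r=1,2$ [12], and differentiate the flow for $s\le1$. We find that the continuous function $q$ satisfies

$$|q|+|\partial_\phi q|\le Ce^{-cs}. \tag{6}$$

Since $\partial_\omega\mathcal P_s^\omega=\int_0^s\mathcal P^\omega_{s-r}\partial_\phi\mathcal P^\omega_r\,dr$, the function $\mathcal P^\omega_s[\Gamma(\cdot-\alpha)](\phi)$ is Lipschitz in $(\phi,\omega)$, uniformly in $s$ and $\alpha$.

We will also use a uniform law of large numbers. Let $\xi_j(z)=\xi(z;\phi_j(0),\omega_j,B_j)$, where $\xi$ is bounded and continuous, $z$ ranges over a compact metric space, and paths carry the uniform norm on $[0,T]$. Suppose that weights known at time 0 satisfy $\|a\|_p\le1$, with $p>1$, and $\max_j|a_j|\le N^{2/3}$. Then

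$$\sup_z\Big|\frac1N\sum_ja_j\big(\xi_j(z)-\mathbb E\xi_j(z)\big)\Big|=o(1). \tag{7}$$

To see this, restrict $(\omega_j,B_j)$ to a large compact set. The discarded sites form a small fraction, so they contribute little by Hölder's inequality. Uniform continuity then reduces the supremum to finitely many $z$. Hoeffding's inequality applies to each of these, because $N^{-2}\sum_ja_j^2\le N^{-1/3}$. For $a_j\equiv1$ the exceptional probability is $e^{-cN}$.

Now we carry out the phase reduction on one window.

**Lemma 3.** *Let $\mu\in\mathcal M$ and $\operatorname{dist}(\mu^N_0,\mu)\le\delta$. Let $\psi_j$ solve (3) with the velocity field of $\Phi_t\mu$, with frequency $\omega_j$, noise $B_j$ and $\psi_j(0)=\phi_j(0)$. Then, with exceptional probability $e^{-cN}$,*

$$\Big\|\sup_{t\le T}|\phi-\psi|\Big\|_1=o(1),\qquad \sup_{t\le T}\operatorname{dist}(\mu^N_t,\Phi_t\mu)=o(1).$$

*Proof.* Call $j$ *regular* if $|\omega_j|\le\epsilon^{-1/4}$ and $B_j$ varies by at most $\epsilon^{1/8}$ on every subinterval of $[0,T]$ of length $\sqrt\epsilon$. Most sites are regular. At a regular site, $\phi_j$ varies by $O(\epsilon^{1/8})$ on such intervals. For regular $k$ and $t\ge\sqrt\epsilon$, contraction therefore gives

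$$x_{jk}(t)=x^*_{jk}(\theta_k(t))+O(\epsilon^{1/8}).$$

Cut time into periods of length $2\pi\epsilon/\Omega$. For regular $j$ and $k$ we obtain

$$\sup_{t\le T}\Big|\int_0^t\big[Z(\theta_j,y_j)\cdot s_{jk}-\Gamma_{jk}(\phi_k-\phi_j)\big]dr\Big|\le C_T\epsilon^{1/8}. \tag{8}$$

The other edges carry a fraction $o(1)$ of the total weight, because $A$ is doubly stochastic. By (5), the $\phi_j$ satisfy the integrated all-to-all phase equation with coupling function $\Gamma$, up to errors $e_j(t)$ with $\|\sup_t|e|\|_1=o(1)$.

The $\psi_j$ are independent and depend in a Lipschitz way on $(\phi_j(0),\omega_j)$. By (7), with $\mu$ included among the parameters, their empirical measure stays within $o(1)$ of $\Phi_t\mu$. Subtracting the equations for $\phi_j$ and $\psi_j$ and applying Gronwall's inequality in $\ell^1$ proves both claims. ∎

The errors in Lemma 3 are much larger than $N^{-1/2}$. The main step is a version for the difference of two solutions, with errors that are small *relative to that difference*.

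Consider two solutions that coincided at some earlier time, were separated by an extra force on the phases, and obey (1)–(2) with the same Brownian motions from time 0 on. Let $u=\tilde\theta-\theta\in\mathbb R^N$ be the lifted phase difference, and put

$$Y(t)=\sup_{r\le t}\|u(r)\|_p,\qquad Y=Y(0).$$

We measure phases in a frame that rotates with $\mu_*$, so that $\psi_j$ has drift $\omega_j+v_*(\psi_j)$. The collective part of the perturbation is

$$f_t(s,\alpha)=\frac1N\sum_ku_k(t)\,q(s,\alpha;\phi_k(t),\omega_k).$$

It belongs to $\mathcal X=C_0([0,\infty)\times\mathbb T)$, with the supremum norm, and $\|f_t\|\le CY(t)$. On $\mathcal X$ define the generator

$$(\mathcal Af)(s)=\partial_sf(s)+K(s)f(0).$$

Let $L$ bound $Z\cdot S_j$, $v_*$ and their phase derivatives. Fix $p\in(1,5/4]$, and put $\nu=(p-1)L$.

**Lemma 4.** *Suppose that the first solution satisfies $\operatorname{dist}(\mu_0^N,\mu_*)\le\delta$, that $N^{-3/5}\le Y\le\sqrt\delta$, and that $\max_j|u_j(0)|\le\log^2N$. Then, outside an event of probability $O(\exp(-N^{1/5}))$,*

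$$\sup_{t\le T}\|f_t-e^{t\mathcal A}f_0\|=o(1)Y, \tag{9}$$

$$Y(T)\le Ce^{\nu T}Y+C\int_0^Te^{\nu(T-r)}\|e^{r\mathcal A}f_0\|\,dr. \tag{10}$$

*Proof. Step 1: eliminating the internal variables.* Write $\Delta$ for the difference between the two solutions, and put $\langle h\rangle(t)=\epsilon^{-1}\int_{-\infty}^te^{-c(t-r)/\epsilon}h(r)\,dr$. We have $|\partial_\theta Q|\le C|y|\le C\epsilon$, so contraction gives

$$|\Delta x_{jk}|\le C\big\langle|u_k|+|\Delta y_k|\big\rangle,\qquad |\Delta y_j|\le C\epsilon\big\langle|u_j|+|\Delta S_j|\big\rangle. \tag{11}$$

Since $\|A\|_{p\to p}\le1$, it follows for $t\ge0$ that

$$\|\Delta y(t)\|_p\le C\epsilon Y(t),\qquad \|\dot u(t)\|_p\le CY(t),\qquad Y(t)\le e^{Ct}Y. \tag{12}$$

In particular, $\sup_{0\le t\le T}|u_k|=o(1)$ at most sites.

By the mean value formula, $\epsilon\Delta\dot x_{jk}=a\,\Delta x_{jk}+b\,u_k+O(|\Delta y_k|)$, where $a(t)$ and $b(t)$ are averages of $\partial_xF_{jk}$ and $\partial_\theta F_{jk}$. Let $\epsilon\dot h=ah+b$ with $h(0)=0$. Then $h$ is bounded, and $\Delta x_{jk}-hu_k$ obeys a contracting equation with forcing $O(\epsilon|\dot u_k|+|\Delta y_k|)$. Hence

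$$\Delta s_{jk}=c_{jk}(t)u_k+O(\rho_k),\qquad |c_{jk}|\le C,\qquad \int_0^T\|\rho\|_p\,dt\le C_T\epsilon Y, \tag{13}$$

where the bound $\rho_k$ does not depend on $j$.

Suppose that $k$ is regular, $\sup_{[0,T]}|u_k|=o(1)$ and $t\ge2\sqrt\epsilon$. On $[t-\sqrt\epsilon,t]$, the coefficients $a,b$ are within $o(1)$ of their values along the periodic response. Along that response, $(x^*_{jk})'$ solves the equation for $h$. Contraction therefore gives

$$c_{jk}(t)=(s^*_{jk})'(\theta_k(t))+o(1). \tag{14}$$

*Step 2: separating the gain of each oscillator.* Let $X_j(t;x)$ be the pathwise flow of the $j$th phase equation, with $y_j$ and $S_j$ taken from the first solution. Then $u_j(t)=H_j(t)u_j(0)+n_j(t)$, where

$$H_j(t)=\int_0^1\partial_xX_j\big(t;\theta_j(0)+\sigma u_j(0)\big)\,d\sigma,\qquad n_j(t)=\tilde\theta_j(t)-X_j(t;\tilde\theta_j(0)).$$

By (13),

$$\dot n_j=a_jn_j+(Mu)_j+O\big(|\Delta y_j|+(A\rho)_j\big),\qquad M_{jk}=A_{jk}Z(\tilde\theta_j,\tilde y_j)\cdot c_{jk}.$$

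Here $a_j$ is the average of $\partial_\theta Z(\cdot,y_j)\cdot S_j$ between $X_j(t;\tilde\theta_j(0))$ and $\tilde\theta_j(t)$. Put

$$G_j(t,r)=\exp\int_r^ta_j,\qquad G^*_j(t,r)=\exp\int_r^tv_*'(\psi_j).$$

These factors, like $H_j$, are bounded by $e^{LT}$.

At most sites, all the phases that occur in $H_j$ and $a_j$ stay within $o(1)$ of $\theta_j$. The averaging in (8) turns $\partial_\theta Z\cdot s_{jk}$ into $-\Gamma'_{jk}(\phi_k-\phi_j)$. By (5) and Lemma 3, we conclude that at most sites, uniformly in $0\le r\le t\le T$,

$$G_j(t,r)=G^*_j(t,r)+o(1),\qquad H_j(t)=G^*_j(t,0)+o(1). \tag{15}$$

For $r\le t$, consider the matrix

$$E_{jk}(r)=\int_0^r\Big[G_j(t,r')M_{jk}(r')-\frac1NG^*_j(t,r')\,\Gamma'\big(\phi_k(r')-\psi_j(r')\big)\Big]dr'.$$

Its entries are bounded by $C_T(A_{jk}+1/N)$. By (14), (15) and averaging over periods, the first term integrates to

$$A_{jk}\Big[\int_0^rG^*_j\,\Gamma'_{jk}(\phi_k-\psi_j)\,dr'+o(1)\Big]$$

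on all but a fraction $o(1)$ of the edges. Thus (5) gives $\|E(r)\|_\square=o(1)$, and Lemma 1 gives $\|E(r)\|_{p\to p}=o(1)$, uniformly in $r$ and $t$. Integration by parts and (12) give $\|\int_0^t\dot Eu\,dr\|_p=o(1)Y$. Duhamel's formula for $n$ now yields

$$u_j(t)=H_j(t)u_j(0)+\int_0^tG^*_j(t,r)\,f_r(0,\psi_j(r))\,dr+e_j(t),\qquad \sup_{t\le T}\|e(t)\|_p=o(1)Y. \tag{16}$$

*Step 3: the collective part.* Insert (16) into the definition of $f_t$. Replace $\phi_j(t)$ by $\psi_j(t)$, and $H_j(t)$ by $G^*_j(t,0)$. The resulting changes in the coefficients are bounded, and small at most sites. Since $p>1$, Hölder's inequality bounds their total effect by $o(1)Y$. The chain rule gives

$$\mathbb E\big[G^*_j(t,r)\,q(s,\alpha;\psi_j(t),\omega_j)\,\big|\,\psi_j(r)\big]=q(t-r+s,\alpha;\psi_j(r),\omega_j).$$

Apply (7) to the first term of (16), with weights $u_j(0)/Y$. By (6), the parameter $s$ may range over $[0,\infty]$. Apply (7) to the second term with unit weights. Here we treat $f_r(0,\cdot)/Y$ as a further parameter, since it lies in a fixed compact set of Lipschitz functions. The average of the laws of $(\psi_j(r),\omega_j)$ is within $C_T\delta$ of $\mu_*$. Consequently,

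$$f_t(s)=f_0(t+s)+\int_0^tK(t-r+s)f_r(0)\,dr+o(1)Y .$$

Without the error term, this is the integral equation for $e^{t\mathcal A}f_0$. Gronwall's inequality proves (9).

*Step 4: the exceptional cells.* We claim that, for each fixed $t\le T$,

$$\|H(t)u(0)\|_p\le Ce^{\nu t}Y. \tag{17}$$

This does not follow from (15), because the $\ell^p$ mass of $u(0)$ may sit on the sites where (15) fails.

Run the first solution twice from its state at time 0, changing only the path $B_l$. Let $\alpha_j(t)$ be the largest circle distance between the two versions of $\theta_j$ up to time $t$. Let $\beta_j(t)$ be the largest change in $(y_j,S_j)$. The estimates (11) give, componentwise,

$$\beta\le C\epsilon\alpha+CA\alpha+C\epsilon A\beta,\qquad\text{so}\qquad \beta\le W\alpha,\quad W=(1-C\epsilon A)^{-1}(C\epsilon+CA).$$

Also $\alpha(t)\le\pi\mathbf 1_{\{l\}}+C\int_0^t(1+W)\alpha$. Therefore

$$\beta_j(T)\le I_{jl},\qquad I=\pi We^{CT(1+W)}.$$

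The matrix $I$ is a power series in $A$ with nonnegative coefficients. Their sum is at most $C_T$, and the constant term is at most $C_T\epsilon$. The entries of $A^n$ are at most $1/d$ for $n\ge1$. Hence

$$\|I\|_{2\to2}\le C_T,\qquad I_{ll}\le C_T(\epsilon+1/d).$$

For fixed $B_j$, the gain $H_j$ is a $C_T$-Lipschitz function of the input path $(y_j,S_j)$. Replace this input by the one obtained when $B_j$ is set to zero in the network. The new input is independent of $B_j$, and $H_j$ changes by at most $C_TI_{jj}$. Lemma 2 and Jensen's inequality give, for *every* $j$,

$$\mathbb EH_j(t)^p\le Ce^{\nu t}+C_T(\epsilon+1/d).$$

Put $b_j=|u_j(0)|^p/(NY^p)$. Then $\sum_jb_j\le1$, and the hypotheses give $\max_jb_j\le N^{-1/4}\log^3N$. Changing $B_l$ changes $\sum_jb_jH_j^p$ by at most $c_l=C_T(b_l+\sum_jb_jI_{jl})$, and

$$\sum_lc_l^2\le C_T\sum_jb_j^2\le C_TN^{-1/4}\log^3N.$$

By McDiarmid's inequality [13], the sum exceeds its mean by 1 with probability at most $\exp(-2/\sum_lc_l^2)$. This proves (17).

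Finally, Lemma 2 and (7) give $\|G^*(t,r)\|_p\le Ce^{\nu(t-r)}$ for all $r\le t\le T$. By (9), (16) and (17), $\|u(t)\|_p$ is bounded by the right side of (10) on any fixed finite grid in $[0,T]$. By (12), if the mesh is a small constant, $Y(T)$ is at most twice the larger of $Y$ and the maximum on the grid. This proves (10). ∎

*Proof of Theorem 1. Step 1: the unstable subspace.* Complexify $\mathcal X$. The operator $\partial_s$ generates the shift semigroup, which consists of contractions. The perturbation $f\mapsto K(\cdot)f(0)$ is compact, by (6) and the Arzelà-Ascoli theorem.

We use two standard facts [14, IV.2.12 and V.3.1]. A compact perturbation does not change the essential growth bound of a semigroup. To the right of any number larger than that bound, the spectrum consists of finitely many eigenvalues of finite multiplicity, and the growth bound on the complementary subspace is at most that number.

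For $\operatorname{Re}\lambda>0$, the equation $\mathcal Af=\lambda f$ means $f(s)=\int_s^\infty e^{-\lambda(r-s)}K(r)f(0)\,dr$. At $s=0$ this is (4). Let $P$ be the spectral projection for the eigenvalues with real part $\Lambda$. There is $\Lambda_0\in(0,\Lambda)$ such that, for each fixed $\Lambda_1<\Lambda$ and all $0\le r\le t$,

$$\|e^{t\mathcal A}(1-P)\|\le Ce^{\Lambda_0t},\qquad \|e^{r\mathcal A}Pf\|\le Ce^{-\Lambda_1(t-r)}\|e^{t\mathcal A}Pf\|. \tag{18}$$

There is a smooth real function $\chi$ with

$$P\big(K(\cdot)\chi\big)\ne0. \tag{19}$$

Indeed, let $\lambda$ be an eigenvalue with real part $\Lambda$. Since $\hat K(\lambda)$ is compact, some nonzero functional $e^*$ satisfies $e^*\hat K(\lambda)=e^*$. The functional $\ell(f)=e^*\int_0^\infty e^{-\lambda s}f(s)\,ds$ satisfies $\ell\mathcal A=\lambda\ell$, so $\ell=\ell P$. Since $\ell(K(\cdot)\chi)=e^*(\chi)$, any $\chi$ with $e^*(\chi)\ne0$ will do.

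*Step 2: rotations are invisible to $P$.* Let $f^0=K(\cdot)1$. We have $\partial_sq=\mathcal Lq+v_*'q$, and $\mu_*$ is invariant for $\mathcal L$. Hence $\partial_sf^0=K(\cdot)v_*'$. Also $f^0(0)=-v_*'$. Thus $\mathcal Af^0=0$ and $Pf^0=0$.

Each point of $\mathcal O$ at distance $x$ from $\mu_*$ equals $R_b\mu_*$ for some $|b|\le Cx$. This is trivial if $\mu_*$ is rotation invariant. Otherwise its stabilizer is finite, and some Lipschitz test function $e^{in\phi}h(\omega)$ with $n\ne0$ has nonzero integral. This gives the bound near $b=0$, and compactness gives the rest.

Suppose now that $Y\le1$, that the first solution is within $\delta$ of $\mu_*$, and that the second is within $\delta$ of $\mathcal O$. We claim that

$$\|Pf\|\le C(\delta+Y^p). \tag{20}$$

The second solution is within $\delta$ of some $R_b\mu_*$ with $|b|\le C(\delta+Y)$. Put $\Xi(\mu)(s,\alpha)=\int\mathcal P^\omega_s[\Gamma(\cdot-\alpha)]\,d\mu$, which is uniformly Lipschitz in $\mu$. Taylor's formula, (6) and $\min(|u|,u^2)\le|u|^p$ give

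$$f=\Xi(\tilde\mu^N)-\Xi(\mu^N)+O(Y^p)=\Xi(R_b\mu_*)-\Xi(\mu_*)+O(\delta+Y^p)=bf^0+O(\delta+Y^p).$$

Applying $P$ proves (20).

*Step 3: undetectable kicks.* Choose $\vartheta\in(0,1/20)$ and $\Lambda_0<\Lambda_2<\Lambda_1<\Lambda$ such that

$$\frac{1/2+\vartheta}{\Lambda_2}<\frac1{2\Lambda}+\zeta. \tag{21}$$

Choose $p$ so close to 1 that $\nu<\Lambda_0$. We may assume that the initial state is within $\delta$ of $\mathcal O$, and we choose the frame so that it is within $\delta$ of $\mu_*$.

Fix an integer $n_0$, and run $n_0$ copies of the network with the same initial state and the same Brownian motions. In copy $l$, add the force $lN^{-1/2}\chi(\phi_j(0))$ to the $j$th phase equation during the interval $[0,N^{-\vartheta}]$. By the Cameron-Martin formula, the relative entropy of copy $l$ with respect to the original process is at most $Cl^2N^{-\vartheta}$. So their distance in total variation tends to zero.

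Take two copies $l\ne l'$, and put $\beta=(l'-l)N^{-1/2-\vartheta}$. At the end of the kick, (11) and Gronwall's inequality in the maximum norm give

$$u_j=\beta\big(\chi(\phi_j(0))+O(N^{-\vartheta})\big).$$

Most $\phi_j$ have moved by $o(1)$, so $f=\beta\,(K(\cdot)\chi+o(1))$. By (19), $\|Pf\|\ge c|\beta|$, while $Y\le C|\beta|$.

*Step 4: an invariant cone.* Follow this pair through successive windows, for as long as both copies stay within $\delta$ of $\mathcal O$. At the start of each window, rotate the frame so that the first copy is within $\delta$ of $\mu_*$. By Lemma 3 and Step 2, the angle can be taken to be $o(1)$. By (6), this changes $f$ by only $o(1)Y$.

At the start of window $n$, write $Y_n$ for $Y$, and put $z_n=\|Pf\|$ and $z_n^+=\|e^{T\mathcal A}Pf\|$. Step 3 gives $z_0\ge cN^{-1/2-\vartheta}$ and $Y_0\le C_1z_0$. The bounds $Y_n\ge N^{-3/5}$ and $\max_j|u_j|\le\log^2N$ hold up to times $O(\log N)$, because $Y$ is nondecreasing and $|\dot u_j|\le C$.

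If $Y_n\le\sqrt\delta$, then Lemma 4 and (18) give, after enlarging $C_1\ge1$,

$$z_n^+\ge C_1^{-1}e^{\Lambda_1T}z_n,\qquad z_{n+1}\ge z_n^+-o(1)Y_n,\qquad Y_{n+1}\le C_1e^{\Lambda_0T}Y_n+C_1z_n^+ .$$

The constant $C_1$ does not depend on $T$. We may therefore fix $T$ so that $e^{(\Lambda_1-\Lambda_2)T}\ge4C_1^2$. Then we take $\epsilon,\eta,\delta$ so small that the $o(1)$ is at most $1/2$.

Suppose that $Y_n\le4C_1z_n$. Then $e^{\Lambda_0T}Y_n\le z_n^+$, and therefore

$$z_{n+1}\ge\tfrac12z_n^+\ge e^{\Lambda_2T}z_n,\qquad Y_{n+1}\le2C_1z_n^+\le4C_1z_{n+1}.$$

By (20), $Y_{n+1}\le C(\delta+Y_{n+1}^p)$. By (12), $Y_{n+1}\le e^{CT}\sqrt\delta$. For small $\delta$, these imply $Y_{n+1}\le2C\delta\le\sqrt\delta$, so the induction continues.

Thus $z_n\ge cN^{-1/2-\vartheta}e^{n\Lambda_2T}$, while $z_n\le CY_n\le C$. By (21), this is impossible at some time before $(1/(2\Lambda)+\zeta)\log N$. The exceptional events of the $O(\log N)$ windows have total probability tending to zero.

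Hence, with probability tending to one, at most one of the $n_0$ copies stays near $\mathcal O$ until that time. Each copy stays with asymptotically the same probability as the original network. The upper limit of this probability is therefore at most $1/n_0$, uniformly in the initial state. The choices of $\delta,\epsilon_0,\eta_0$ did not depend on $n_0$, so the limit is zero. ∎

To apply the theorem, we need a consequence of Lemma 3. A *complete solution* is a solution of (3) in $\mathcal M$ that is defined for all real times.

**Lemma 5.** *For $T,\kappa>0$ there is $t_0$ such that the following holds for small $\epsilon,\eta$, with probability tending to one uniformly in the initial state. For every $t\in[t_0,e^{cN}]$, some complete solution satisfies $\operatorname{dist}(\mu^N_{t+s},\mu_s)\le\kappa$ for $0\le s\le T$.*

*Proof.* By compactness of $\mathcal M$, limits of later and later pieces of solutions are pieces of complete solutions. So, after a time independent of its initial value, every solution is $\kappa/2$-close to a complete solution on each interval of length $T$. Every empirical measure is within $C\eta$ of $\mathcal M$. Apply Lemma 3, with a sufficiently long window, from each integer time up to $e^{cN}$. A union bound finishes the proof, if $c$ is small. ∎

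Consider the asynchronous state $\mu_*=(d\phi/2\pi)\otimes g$, and write $\Gamma(\alpha)=\sum_n\Gamma_ne^{in\alpha}$. Here $v_*=0$ and $K$ is diagonal in the Fourier basis. Equation (4) becomes the familiar dispersion relation (compare [15])

$$in\Gamma_n\int\frac{g(d\omega)}{\lambda+n^2D-in\omega}=1\qquad\text{for some }n\ne0. \tag{22}$$

**Corollary.** *Assume (A1)–(A3). Suppose that (22) has a root with positive real part, let $\Lambda$ be the largest real part, and let $\zeta>0$. There is $\delta'>0$ such that, for small $\epsilon$ and $\eta$ independent of $N$, the population rhythm*

$$r(t)=\max_\alpha\Big|\frac1N\sum_k\Gamma(\theta_k(t)-\alpha)-\Gamma_0\Big|$$

*exceeds $\delta'$ before time $(1/(2\Lambda)+\zeta)\log N$. This holds with probability tending to one, uniformly in the initial state.*

*Proof.* Suppose that a solution of (3) has $|v-\Gamma_0|\le2\delta'$ on $[0,T]$. Comparison with free diffusion gives $\operatorname{dist}(\mu_T,\mu_*)\le Ce^{-DT}+2\delta'T$. Take $\delta$ from Theorem 1, applied with $\zeta/2$. Choose $T$, and then $\delta'$, to make this bound at most $\delta/2$. By Lemma 5, a network that keeps $r\le\delta'$ stays within $\delta$ of $\mu_*$ after a bounded transient. Theorem 1, applied at the end of the transient, excludes this. ∎

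In particular, whenever the all-to-all asynchronous state is linearly unstable, weakly coupled networks on random regular graphs of a large *fixed* degree develop a macroscopic rhythm. For noisy oscillators on such graphs, this proves the sufficiency of a size-independent number of synapses proposed in [3,4].

Next, we turn to the Stuart-Landau oscillators of [1]. In physical time they obey

$$\dot w_j=w_j(1-|w_j|^2)+i(\Omega+\epsilon\omega_j)w_j+\epsilon S_j,$$

and we add the phase noise of (1). With $w_j=(1+y_j)e^{i\theta_j}$ and $|y_j|\le1/3$, the oscillators satisfy (A1). The coupling function is

$$\Gamma(\alpha)=\operatorname{Im}(Je^{i\alpha}),\qquad J=\mathbb E\,\frac1{2\pi}\int_0^{2\pi}s^*_{jk}(\theta)e^{-i\theta}d\theta .$$

Thus $J$ is the mean describing function. Let $m^N=N^{-1}\sum_jw_j$, so that $r=|J|\,|m^N|+O(\epsilon)$.

**Theorem 2.** *Assume (A1)–(A3) for these oscillators. Let $g$ be the centered Lorentzian law of half-width $\gamma\ge0$, where $\gamma=0$ means identical frequencies. Put $\Lambda=\frac12\operatorname{Re}J-\gamma-D$, and let $\delta>0$. For sufficiently small $\epsilon$ and $\eta$, independent of $N$, the following hold with probability tending to one, uniformly in the initial state.*

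*(a) If $\Lambda<0$, then $|m^N(t)|\le\delta$ for $t_0\le t\le e^{cN}$, where $t_0$ is independent of $N$. The same holds for an arbitrary law $g$ if $\operatorname{Re}J<2D$.*

*(b) If $\Lambda>0$, then $|m^N(t)|\ge m_*$ for $(1/(2\Lambda)+\delta)\log N\le t\le e^{cN}$, where $m_*>0$ depends only on $J,\gamma,D$. If also $\gamma>0$, then throughout this interval*

$$\Big||m^N(t)|^2-\Big(1-\frac{2\gamma}{\operatorname{Re}J}\Big)\Big|\le\delta+e_D,\qquad e_D=\frac D{\operatorname{Re}J}\Big(2+\frac{|J|^3}{4\gamma^3}\Big). \tag{23}$$

For weak noise, (23) is the Sakaguchi-Kuramoto value of the order parameter. Here it is reached by a sparse, disordered, unreduced network from every initial state.

*Proof.* By Lemma 5, we first study a complete solution. Put $m_n=\int e^{in\phi}d\mu_t$ and $m=m_1$. The variable $\xi=e^{i\psi}$ obeys

$$d\xi=\Big(i\omega\xi+\tfrac12\big(Jm-\overline{Jm}\,\xi^2\big)\Big)dt+i\sqrt{2D}\,\xi\circ dB. \tag{24}$$

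Regard $m(t)$ as given. By loss of memory, $\mu_t$ is the limit of the laws obtained by starting (24) from uniform phases at a time $t_1\to-\infty$. For $\operatorname{Im}\omega\ge0$ the closed unit disc is invariant, and the solution is holomorphic in $\omega$ and in its initial value. As in [16], averaging over the initial phase and the frequency amounts to setting $\xi(t_1)=0$ and $\omega=i\gamma$. With these values, $m_n=\lim\mathbb E\xi^n$. Itô's formula gives

$$\dot m_n=-(n\gamma+n^2D)m_n+\frac n2\big(Jm\,m_{n-1}-\overline{Jm}\,m_{n+1}\big),\qquad n\ge1. \tag{25}$$

For (a), let $\rho$ be the phase density with respect to $d\phi/2\pi$. It is bounded above and below by the density bounds used in Lemma 2. By (25), it is smooth and solves

$$\partial_t\rho=-(v\rho)'+D\rho''-\gamma|\partial_\phi|\rho .$$

Put $\mathcal H=\int\rho\log\rho\,d\phi/2\pi$, and write $\sqrt\rho=\sum_nc_ne^{in\phi}$. We bound the jump term using $(a-b)(\log a-\log b)\ge4(\sqrt a-\sqrt b)^2$, and obtain

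$$\dot{\mathcal H}\le\operatorname{Re}J\,|m|^2-8\sum_{n\ge1}(Dn^2+\gamma n)|c_n|^2 .$$

Moreover $|m|\le2\sum_{n\ge0}|c_n||c_{n+1}|$, so $|m|^2\le4\sum_{n\ge1}|c_n|^2$. If $\Lambda<0$, it follows that

$$\dot{\mathcal H}\le-c\sum_nn^2|c_n|^2\le-c'\mathcal H,$$

by the logarithmic Sobolev inequality on the circle. Since $\mathcal H$ is bounded for all real times, it vanishes, and $m\equiv0$. For arbitrary $g$, make the same calculation with $\gamma=0$ for each conditional density $\rho(\cdot\,|\,\omega)$, and average over $\omega$ using Jensen's inequality. Lemma 5 now proves (a).

For (b), put $x=|m|^2$. The cases $n=1,2$ of (25) give

$$\dot x=2\Lambda x-\operatorname{Re}(\bar J\bar m^2m_2),\qquad |m_2(t)|\le2|J|\int_0^\infty e^{-4Ds}|m(t-s)|\,ds. \tag{26}$$

So $\dot x\ge-|J|x$ always. There are also $x_1,T_1>0$, depending only on $J,\gamma,D$, such that $\dot x(t)\ge\Lambda x(t)$ whenever $x\le x_1$ on $[t-T_1,t]$. A solution with $x(0)>0$ therefore reaches a value at least $x_1$, within a time bounded in terms of a lower bound for $x(0)$. Afterwards it stays above $4m_*^2:=x_1e^{-|J|T_1}$.

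If $\gamma>0$, we can estimate the defect $m_2-m^2$, which is the second circular cumulant of [17]. Let $\xi^0$ solve (24) with the same $m(t)$, with $\omega=i\gamma$ and $\xi^0(t_1)=0$, but without noise. Both $|\xi|$ and $|\xi^0|$ obey $\dot a\le-\gamma a+\frac12|J|(1-a^2)$. Hence both satisfy $a/(1-a^2)\le|J|/(2\gamma)$. Consider

$$\mathcal D=\frac{|\xi-\xi^0|^2}{(1-|\xi|^2)(1-|\xi^0|^2)}.$$

The terms of (24) containing $m$ generate automorphisms of the disc, which preserve $\mathcal D$. The damping contributes at most $-2\gamma\mathcal D$ to its drift. The noise contributes at most $2D(|J|/2\gamma)^2$. Thus $\mathbb E\mathcal D\le D|J|^2/(4\gamma^3)$. Since $|\mathbb E\xi^2-(\mathbb E\xi)^2|\le\mathbb E|\xi-\xi^0|^2\le\mathbb E\mathcal D$, the same bound holds for $|m_2-m^2|$. Equation (26) becomes

$$\dot x=\operatorname{Re}J\cdot x\Big(1-\frac{2\gamma}{\operatorname{Re}J}-x+e(t)\Big),\qquad|e(t)|\le e_D.$$

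We have shown that for each $\delta''>0$ there is $T$ with the following property. Every complete solution with $|m(0)|\ge\delta''/2$ satisfies $|m(t)|\ge2m_*$ for all $t\ge T$. When $\gamma>0$, it also satisfies (23) for $t\ge T$, with $\delta/2$ in place of $\delta$.

The roots of (22) are $\frac12J-\gamma-D$ and its conjugate. Apply the Corollary after the transient of Lemma 5. For some $\delta''\in(0,m_*]$, the network then reaches $|m^N|\ge\delta''$ before time $(1/(2\Lambda)+\delta/2)\log N$. Now use Lemma 5 with window $2T$ and small $\kappa$. Whenever $|m^N(t)|\ge\delta''$, the conclusions of (b) hold on $[t+T,t+2T]$. In particular $|m^N(t+T)|\ge\delta''$, and induction proves (b). ∎

As an example, take the inhibitory second-order lag of [1], with a smooth threshold element of any fixed steepness. In physical time,

$$s_{jk}=-x^{(1)}_{jk},\qquad \tau^{(1)}_{jk}\dot x^{(1)}_{jk}=-x^{(1)}_{jk}+x^{(2)}_{jk},\qquad \tau^{(2)}_{jk}\dot x^{(2)}_{jk}=-x^{(2)}_{jk}+\Theta(\operatorname{Re}w_k).$$

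Here $\Theta$ is smooth, nondecreasing, and not constant on $[-1,1]$. The pairs of time constants are drawn independently from a law with compact support in $(0,\infty)^2$. After $x^{(2)}$ is multiplied by a large constant, (A1) holds. With $\Theta_1=(2\pi)^{-1}\int_0^{2\pi}\Theta(\cos\theta)\cos\theta\,d\theta>0$, we have

$$\operatorname{Re}J=\Theta_1\,\mathbb E\,\frac{\Omega^2\tau^{(1)}\tau^{(2)}-1}{\big(1+(\Omega\tau^{(1)})^2\big)\big(1+(\Omega\tau^{(2)})^2\big)}. \tag{27}$$

If (27) is nonpositive, Theorem 2(a) shows that synchrony is lost from every initial state, for any frequency law and any $D>0$. If (27) exceeds $2(\gamma+D)$, Theorem 2(b) shows that inhibition creates synchrony from every initial state. For equal time constants $\tau$, the sign changes at $\Omega\tau=1$, the critical frequency of the model in [1]. For the Gaussian frequencies used there, the Corollary gives the onset whenever (22) has an unstable root. Theorem 2(b) with $\gamma=0$ also gives persistence for sufficiently narrow Gaussians, through the tolerance in (A3).

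The cancellation of synaptic disorder observed in [1] is thus governed by the number of inputs per cell, and it need not be complete for the mean-field prediction to hold. Our thresholds $\epsilon_0$ and $\eta_0$ are not explicit and depend on the noise, so we do not determine the minimal number of synapses. We have not treated $D=0$ or a discontinuous threshold element. The time $(\log N)/(2\Lambda)$ is the time a fluctuation of size $N^{-1/2}$ needs to become macroscopic, but only the upper bound is proved here.

**References**

[1] T. Aonishi and M. Okada, *Dynamically coupled oscillators: cooperative behavior via dynamical interaction*, arXiv:cond-mat/0207506.

[2] H. Sakaguchi and Y. Kuramoto, Prog. Theor. Phys. **76**, 576 (1986).

[3] X.-J. Wang and G. Buzsáki, J. Neurosci. **16**, 6402 (1996).

[4] D. Golomb and D. Hansel, Neural Comput. **12**, 1095 (2000).

[5] F. Coppini, *Long time dynamics for interacting oscillators on graphs*, arXiv:1908.01520.

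[6] P. Abdalla, A. S. Bandeira, M. Kassabov, V. Souza, S. H. Strogatz and A. Townsend, *Expander graphs are globally synchronizing*, arXiv:2210.12788.

[7] R. Gheissari, A. Sly and Y. Sohn, *Rapid phase ordering for Ising and Potts dynamics on random regular graphs*, arXiv:2505.15783; see also Z. Li and A. Sly, arXiv:2610.27673.

[8] S. Banerjee, *Metastability and sharp propagation-of-chaos thresholds for mean-field interacting diffusions on the circle*, arXiv:2610.08755.

[9] C. Jin, R. Ge, P. Netrapalli, S. M. Kakade and M. I. Jordan, *How to escape saddle points efficiently*, Proc. ICML (2017).

[10] J. Friedman, Mem. Amer. Math. Soc. **195**, no. 910 (2008).

[11] D. G. Aronson, Ann. Scuola Norm. Sup. Pisa **22**, 607 (1968).

[12] K. D. Elworthy and X.-M. Li, J. Funct. Anal. **125**, 252 (1994).

[13] C. McDiarmid, *On the method of bounded differences*, in Surveys in Combinatorics (Cambridge University Press, 1989).

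[14] K.-J. Engel and R. Nagel, *One-Parameter Semigroups for Linear Evolution Equations* (Springer, 2000).

[15] S. H. Strogatz and R. E. Mirollo, J. Stat. Phys. **63**, 613 (1991).

[16] E. Ott and T. M. Antonsen, Chaos **18**, 037113 (2008).

[17] I. V. Tyulkina, D. S. Goldobin, L. S. Klimenko and A. Pikovsky, Phys. Rev. Lett. **120**, 264101 (2018).
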